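# How Fast Can a Multiple Shooting Layer Follow a Limit Cycle?

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiple shooting layer can be trained with one Newton iteration per parameter update, recycling its $N$ shooting parameters. We ask how large the updates may be when the layer integrates an oscillator. Standard Newton estimates certify updates of size $\eta\lesssim N^{-2}$. We show that the answer depends on the sign of a coefficient $\kappa$ computed from the limit cycle and its phase response. For $\kappa<0$, tracking has a sharp threshold at
$$|\kappa|\,\beta^2\eta^2N^3=\frac{4\pi^3}{81\sqrt3},$$
where $\beta$ is the sensitivity of the phase advance per interval. Below it the error is $O(N^{-1/2})$ throughout training, and above it the worst-case error is bounded away from zero. For $\kappa>0$, polynomially larger updates are admissible, and for the Poincaré oscillator the critical size is exactly of order $N^{-4/3}$. These results come from a lattice conservation law with cubic flux that governs the Newton corrections. Finally, we show that moving the shooting parameters along the flow removes the obstruction: updates of size $1/N$ are then tracked with error $O(1/N)$.

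## 1 Introduction

> *The time is out of joint.* (Shakespeare, *Hamlet*, I.v)

Time-parallel solvers are well suited to training, where nearly the same differential equation is solved many times. The *Multiple Shooting Layers* (MSLs) of Massaroli et al. (2021) exploit this by *fixed point tracking*: after each parameter update, the previous trajectory receives a single Newton correction. Their Theorem 1 bounds the error of one such correction, started from an exact trajectory, by a constant times the squared learning rate. The constant can grow exponentially with the number $N$ of intervals. Their main demonstration of tracking is the training of a controller that creates a limit cycle.

On a limit cycle, a small change of frequency produces a phase shift that grows along the whole horizon. Newton's method represents this shift by a move along the tangent, which leaves the cycle. The next training step linearizes at the displaced points. We determine the cumulative effect of this process.

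**■ Two classes of oscillators** One signed coefficient $\kappa$ decides whether each correction amplifies or damps the next. With amplification, tracking breaks down at an explicit multiple of $N^{-3/2}$, although consecutive exact trajectories are then only $O(N^{-1/2})$ apart. With damping, a maximum principle carries tracking polynomially further. The same oscillator can fall in either class, depending on the length of the shooting intervals.

**■ Biased gradients and a remedy** For either sign, implicit gradients acquire a relative bias of order one at the scale $N^{-3/2}$, even when the trajectory is accurate. A *sliding* update, which costs one more parallel integration, keeps trajectories and gradients accurate for updates of size $O(1/N)$.

## 2 Tracking on a Limit Cycle

Consider the initial value problem
$$\dot z=f_\theta(z),\qquad z(0)=z_0,\qquad t\in[0,Nh],$$
with $f$ smooth in the finite-dimensional variables $(\theta,z)$. The interval length $h>0$ is fixed. Write $\phi^t_\theta$ for the flow and $\phi_\theta=\phi_\theta^h$. Along a sequence of parameters $\theta_p$, a subscript $p$ stands for $\theta_p$. The exact shooting parameters are $z^p_n=\phi_p^{nh}(z_0)$.

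Fixed point tracking starts from $b^0_n=z^0_n$ and computes $B^p=(b^p_0,\dots,b^p_N)$ by
$$b^p_{n+1}=\phi_p(b^{p-1}_n)+\mathsf D\phi_p(b^{p-1}_n)\,(b^p_n-b^{p-1}_n),\qquad b^p_0=z_0. \tag{2.1}$$

> **Definition 1 (Tracking error).** An *$\eta$-path* is a sequence $(\theta_p)_{p\ge0}$ in the ball of radius $\rho$ about a reference parameter $\theta_*$, with $|\theta_p-\theta_{p-1}|\le\eta$. The tracking error is
> $$\mathcal E_\rho(N,\eta)=\sup_{\eta\text{-paths}}\ \sup_{p\ge0}\ \max_{n\le N}|b^p_n-z^p_n|,$$
> with the value $\infty$ if some iterate is undefined.

An upper bound on $\mathcal E_\rho$ applies to every optimizer whose steps are at most $\eta$, for as long as it stays in the ball.

**Finite memory** By induction on $n$, the point $b^p_n$ depends only on $\theta_{p-n+1},\dots,\theta_p$. Hence (2.1) also makes sense for two-sided paths, indexed by $p\in\mathbb Z$. We regard a one-sided path as a two-sided path that is constant for $p\le0$.

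**Phase** We assume that $f_{\theta_*}$ has a hyperbolic attracting periodic orbit $\Gamma$ whose basin contains $z_0$. We use the following classical facts (Guckenheimer, 1975; Hirsch et al., 1977). The cycle persists for $\theta$ near $\theta_*$, with smooth angular frequency $\omega(\theta)$. Its basin carries an *asymptotic phase* $\Psi_\theta$, valued in $\mathbb R/2\pi\mathbb Z$ and smooth in $(\theta,z)$, with $\Psi_\theta\circ\phi_\theta^t=\Psi_\theta+\omega t$. Setting $\alpha=h\omega$ and $v=f/\omega$, we have
$$\Psi\circ\phi=\Psi+\alpha,\qquad \mathsf D\Psi\,v=1,\qquad \mathsf D\phi\,v=v\circ\phi. \tag{2.2}$$
We also assume that $\alpha(\theta_*)/2\pi$ is irrational and that $\beta=|\nabla\alpha(\theta_*)|>0$. Put $u=\nabla\alpha(\theta_*)/\beta$.

> **Definition 2 (Tracking coefficient).** Let
> $$k_\theta(x)=\tfrac12\,\mathsf D^2\Psi(\phi(x))\Big[\mathsf D^2\phi(x)[v(x),v(x)],\ v(\phi(x))\Big].$$
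> The tracking coefficient $\kappa$ is the time average of $k_{\theta_*}$ over $\Gamma$.

To compute it, parametrize $\Gamma$ by phase as $\gamma(s)$, and let $Z(s)=\nabla\Psi(\gamma(s))$ be the phase response curve. Differentiating $\phi(\gamma(s))=\gamma(s+\alpha)$ twice gives
$$\kappa=\frac1{4\pi}\int_0^{2\pi}Z'(s+\alpha)\cdot\big[\gamma''(s+\alpha)-\mathsf D\phi(\gamma(s))\gamma''(s)\big]\,ds. \tag{2.3}$$

## 3 Long-Horizon Behavior of Tracking

All proofs are in Appendix A. Constants never depend on $N$, $n$, $p$, $\eta$ or the path.

### 3.1 Reduced Model

A tangential correction of size $\delta$ leaves a residual of order $\delta^2$. In the next linearization, this changes the neutral multiplier from $1$ to $1-\kappa\delta^2$ on average. In the following statement, $e^p_n$ measures the phase lag of the layer and $\delta^p_n$ its tangential correction.

**Proposition 1 (Cubic conservation law).** *For every $\varepsilon>0$ there are $\rho,M_*>0$ such that every two-sided $\eta$-path admits real numbers $e^p_n$, with $e^p_0=0$, having the following properties. Set*
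$$\delta^p_n=n(\alpha_p-\alpha_{p-1})+e^{p-1}_n-e^p_n,\qquad M^p_n=\eta+\sup_{q\le p,\ j\le n}|\delta^q_j|. \tag{3.1}$$
*As long as $M^p_n\le M_*$, the number $e^p_{n+1}$ is defined, and for some $\kappa^p_n\in[\kappa-\varepsilon,\kappa+\varepsilon]$,*
$$e^p_{n+1}-e^p_n=\kappa^p_n(\delta^{p-1}_n)^2\delta^p_n+O\big((\eta+(M^{p-1}_n)^3)M^p_n\big), \tag{3.2}$$
$$b^p_n-b^{p-1}_n=\delta^p_n\,v_p(b^{p-1}_n)+O\big(\eta+(M^{p-1}_n)^2\big). \tag{3.3}$$
*If moreover $\max_{j\le n}|e^p_j|\le M_*$, then*
$$|b^p_n-z^p_n|=O\Big(\max_{j\le n}|e^p_j|+(M^p_n)^2\Big). \tag{3.4}$$
*The $e^p_n$ vanish for $p\le0$ on a one-sided path, and are periodic in $p$ on a periodic path. Decreasing $\rho$ or $M_*$ does not increase the implied constants.*

To leading order, then,
$$\delta^p_{n+1}-\delta^p_n\approx(\alpha_p-\alpha_{p-1})+\kappa(\delta^{p-2}_n)^2\delta^{p-1}_n-\kappa(\delta^{p-1}_n)^2\delta^p_n .$$
This is a conservation law in which the shooting index is time and the training index is space.

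### 3.2 Properties of Tracking

**The threshold** Let $\Lambda_*=4\pi^3/(81\sqrt3)\approx0.884$.

**Theorem 1 (Sharp tracking threshold).** *Let $c>0$.*

*(i) If $|\kappa|\beta^2c^2<\Lambda_*$, there are $\rho,C>0$ such that, for all large $N$ and all $\eta\le cN^{-3/2}$,*
$$\mathcal E_\rho(N,\eta)\le C(\eta^2N^2+\eta^3N^4). \tag{3.5}$$
*In particular, the error is $O(N^{-1/2})$.*

*(ii) If $\kappa<0$ and $|\kappa|\beta^2c^2>\Lambda_*$, there is $c_0>0$ such that, for every $\rho>0$ and all large $N$,*
$$\mathcal E_\rho(N,cN^{-3/2})\ge c_0 .$$

*(iii) Let $\kappa<0$ and $|\kappa|\beta^2\eta^2N^3=2\log N$. As $N\to\infty$, the error along the straight path $\theta_p=\theta_*+p\eta u$ is $O(N^{-1}\log N)$ at $p=1$ and is bounded away from zero at $p=2$.*

The path used in (ii) alternates between two parameters, as gradient descent does on a quadratic at its critical learning rate. Part (iii) shows that the exponent $3/2$ does not rely on such oscillation. It also shows that an accurate first step from an exact trajectory can be followed by an inaccurate second step.

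**Damping oscillators** For $\kappa>0$, the flux passes corrections on to later training steps without amplifying their total size.

**Theorem 2 (Tracking beyond the threshold).** *If $\kappa>0$, there are $\rho,c,C>0$ such that (3.5) holds for all $N$ and all $\eta\le cN^{-16/11}$. In this range the error is $O(N^{-4/11})$.*

**Implicit gradients** Evaluate the implicit differentiation formula of Massaroli et al. (2021, Appendix B.3) at the tracked points. In the direction $u$ it gives
$$S_{n+1}=\mathsf D\phi_p(b^p_n)S_n+\partial_\theta\phi_p(b^p_n)u,\qquad S_0=0. \tag{3.6}$$
The true sensitivity $S^*_n$ solves the same recursion at the points $z^p_n$.

**Proposition 2 (Gradient bias).** *Fix any $c>0$. Let $\eta=cN^{-3/2}$, $\theta_0=\theta_*$ and $\theta_1=\theta_*+\eta u$. At $p=1$, the trajectory error is $O(1/N)$, while $|S^*_N|\asymp N$ and*
$$S_N=\Big(\int_0^1\exp\big(-\tfrac13\kappa\beta^2c^2(1-s^3)\big)\,ds\Big)S^*_N+o(N).$$

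The factor differs from one whenever $\kappa\neq0$. A small trajectory error therefore does not certify the gradient.

### 3.3 Sliding Updates

Both problems come from replacing a shift in time by a straight displacement. We can perform the shift with the flow instead. Write $b_n=b_n^{p-1}$. Starting from $w_0=0$ and $\tau_0=0$, define $w_n$ and $\tau_n$ by the orthogonal decomposition
$$\mathsf D\phi_p(b_n)w_n+\phi_p(b_n)-b_{n+1}=w_{n+1}+(\tau_{n+1}-\tau_n)f_p(b_{n+1}),\qquad w_{n+1}\perp f_p(b_{n+1}), \tag{3.7}$$
and set
$$b^p_n=\phi_p^{\tau_n}(b_n+w_n). \tag{3.8}$$
Recursion (3.7) is affine and uses the same sensitivities as (2.1). Step (3.8) is one more integration, parallel in $n$ and without sensitivities.

**Theorem 3 (Sliding tracking).** *Suppose also that $f_\theta$ is globally Lipschitz in $z$, uniformly in $\theta$. There is $\rho>0$ with the following property. For every $a>0$, all large $N$, and every $\eta$-path with $\eta\le a/N$, the iteration (3.7)–(3.8) satisfies*
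$$|b^p_n-z^p_n|\le C_aN\eta^2,\qquad |S_n-S^*_n|\le C_a,\qquad|\tau_n|\le C_a$$
*for all $p$ and all $n\le N$.*

No condition on $\kappa$ is needed. At $\eta\asymp1/N$, one update can move the exact trajectory by a distance of order one. The trajectory error and the relative error of $S_N$ are still $O(1/N)$.

## 4 Applications

### 4.1 The Poincaré Oscillator

Consider $\dot z=(i\theta+|z|^{-1}-1)z$ on $\mathbb C\setminus\{0\}$, with $z_0=1$. This is the simplest model of attraction to the unit circle with a trainable frequency. Formula (2.3) gives $\kappa=\frac12(1-e^{-h})>0$. Here we can determine the error over the whole range in which it is small.

**Theorem 4 (Exact exponent $4/3$).** *For the Poincaré oscillator and any $h,\rho>0$, there is $c>0$ such that*
$$\mathcal E_\rho(N,\eta)\asymp\eta^2N^2+\eta^3N^4\qquad\text{for }N\ge2,\quad\eta\le cN^{-4/3}.$$
*Consequently, $\mathcal E_\rho(N,\eta_N)\to0$ if and only if $\eta_N=o(N^{-4/3})$.*

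In particular, neither term in (3.5) can be improved in general.

### 4.2 An Oscillator in Both Classes

On $\mathbb C\times\mathbb R$, consider
$$\dot w=\big(i\theta+\tfrac12(|w|^2-1)-\zeta\big)w,\qquad\dot\zeta=3(|w|^2-1)-4\zeta .$$
The cycle is $\{|w|=1,\ \zeta=0\}$, the phase is $\arg w$, and $\beta=h$. In the variables $(|w|-1,\zeta)$, the transverse linearization is
$$Q=\begin{pmatrix}1&-1\\6&-4\end{pmatrix},$$
with eigenvalues $-1$ and $-2$. Both $Z'$ and $\gamma''$ equal the inward radial unit vector. Since $(e^{hQ})_{11}=3e^{-h}-2e^{-2h}$,
$$\kappa=\tfrac12\big(1-(e^{hQ})_{11}\big)=\tfrac12(1-e^{-h})(1-2e^{-h}).$$
For $h>\log2$, Theorem 2 applies. For $h<\log2$, tracking breaks down at $\eta=h^{-1}(\Lambda_*/|\kappa|)^{1/2}N^{-3/2}$. Shortening the shooting intervals can thus worsen the exponent of the admissible update size.

## 5 Related Work

**Newton methods across time** Iteration (2.1) belongs to the line of parallel shooting methods of Bellen and Zennaro (1989) and Chartier and Philippe (1993). Lim et al. (2024) apply Newton's method in the same way to sequence models. The closest horizon-dependent guarantees we know are those of Gonzalez et al. (2025) and Lu et al. (2026). At zero Lyapunov exponent, the former give quadratic convergence for residuals of order $N^{-2}$. The latter give a uniform-norm Newton radius inversely proportional to the gain of the linearized problem. On a limit cycle that gain is at least of order $N$, and an update moves the solution by order $\eta N$. Neither estimate therefore reaches beyond $\eta\asymp N^{-2}$.

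Lu et al. also observe that a curve which is not a solution can have a positive finite-time Lyapunov exponent and destabilize Newton's method. Proposition 1 computes this effect for the curves that tracking itself produces.

**Tracking and phase correction** Taking one Newton step per change of the problem is the principle of real-time iterations (Diehl et al., 2005). Its use for training MSLs is due to Massaroli et al. (2021). Phase reduction and averaging are classical (Kuramoto, 1984), and we apply them to the solver. Passing to the cumulative flux, as in Lemma 2, is the usual Hamilton–Jacobi device for conservation laws.

Treating the flow direction separately is also an established idea. It appears as time dilation in shadowing methods (Wang et al., 2013; Vargas et al., 2026) and as phase alignment in parareal (Ariel et al., 2016). The sliding update adapts this idea while keeping the initial condition and the time grid fixed. Our contribution there is the tracking guarantee.

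## 6 Conclusion

On a limit cycle, one-step tracking is governed by a cubic flux. Its sign separates oscillators that fail at an explicit multiple of $N^{-3/2}$ from those that tolerate polynomially larger updates. Sliding along the flow extends both classes to updates of size $1/N$.

Our analysis assumes exact subinterval flows and, except for the Poincaré oscillator, is local in the parameter. We do not determine the critical exponent for a general oscillator with $\kappa\ge0$. In particular, we do not claim that $16/11$ is optimal.

---

# Supplementary Material

## A Proofs

### A.1 Approximate Orbits

Choose a compact set $K$ in the basin of $\Gamma$ with $z_0\in K$ and $\phi_{\theta_*}(K)\subset\operatorname{int}K$, for example a sublevel set of a Lyapunov function. For small $\rho$, the maps $\phi,\Psi,v$ have bounded derivatives on a fixed neighborhood of $K$, uniformly in $\theta$, and $|v|$ is bounded below there.

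An *$\epsilon$-orbit* of $\phi_\theta$ is a sequence with $x_0=z_0$ and $|\phi_\theta(x_j)-x_{j+1}|\le\epsilon$. For small $\epsilon$ and $\rho$, it stays in $K$. Let $\Pi(x)$ be the orthogonal projection onto $v(x)^\perp$.

**Lemma 1.** *Let $\rho$ and $\epsilon$ be small, and let $x_0,\dots,x_n$ be an $\epsilon$-orbit.*

*(a) If $y_0=0$ and $|\Pi(x_{j+1})(y_{j+1}-\mathsf D\phi(x_j)y_j)|\le s$ for $j<n$, then*
$$|\Pi(x_n)y_n|+\big|y_n-(\mathsf D\Psi(x_n)y_n)\,v(x_n)\big|=O\Big(s+\epsilon\max_{j<n}|y_j|\Big).$$

*(b) If $x'$ is another $\epsilon$-orbit and $|\Psi(x'_j)-\Psi(x_j)|\le s$ for $j\le n$, with $s$ small, then $|x'_n-x_n|=O(s+\epsilon)$.*

*Proof.* Put $L_j=\Pi(x_{j+1})\mathsf D\phi(x_j)\Pi(x_j)$. Along an exact orbit at $\theta_*$, (2.2) gives
$$L_{j+m-1}\cdots L_j=\Pi(\phi^{mh}(x_j))\,\mathsf D\phi^{mh}(x_j).$$
This tends to zero uniformly on $K$, because the transverse Floquet multipliers have modulus below one and $K$ is uniformly attracted to $\Gamma$. Fix $m$ for which its norm is at most $1/4$. By continuity, every product of $m$ consecutive $L_j$ has norm at most $1/2$ when $\epsilon$ and $\rho$ are small. Longer products therefore decay geometrically.

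By (2.2), $\Pi(x_{j+1})\mathsf D\phi(x_j)=L_j+O(\epsilon)$. Hence
$$\Pi(x_{j+1})y_{j+1}=L_j\Pi(x_j)y_j+O(s+\epsilon|y_j|).$$
Summing gives the first estimate in (a). The second follows because $I-v\,\mathsf D\Psi$ annihilates $v$.

For (b), let $Y_j=\max_{i\le j}|x'_i-x_i|$. Part (a) and Taylor's formula give $Y_j\le C(s+\epsilon+Y_j^2)$ whenever $Y_j$ is small. Also $Y_{j+1}=O(Y_j+\epsilon)$. Induction from $Y_0=0$ yields $Y_j\le2C(s+\epsilon)$. ∎

Both $z^p$ and $z^{p-1}$ are $O(\eta)$-orbits of $\phi_p$, and their phases differ by $O(\eta N)$. Thus, when $\eta N$ is small,
$$\max_{n\le N}|z^p_n-z^{p-1}_n|=O(\eta N). \tag{A.1}$$

At $\theta_*$, the map $\phi$ acts on $\Gamma$ as an irrational rotation. Unique ergodicity and uniform attraction give
$$\frac1m\sum_{j<m}k(\phi^{jh}(x))\longrightarrow\kappa\quad\text{uniformly on }K. \tag{A.2}$$

### A.2 Proof of Proposition 1

Set
$$\Delta^p_n=b^p_n-b^{p-1}_n,\qquad d^p_n=\mathsf D\Psi_p(b^{p-1}_n)\Delta^p_n,\qquad A^p_n=\eta+\sup_{q\le p,\ j\le n}|\Delta^q_j|.$$
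We first assume that $A^p_n$ is below a small constant $A_*$, and prove the estimates with $A$ in place of $M$. Abbreviate
$$A=A^{p-1}_n,\qquad\bar A=A^p_n,\qquad R=(\eta+A^3)\bar A,\qquad x=b^{p-1}_n,\qquad x^+=b^{p-1}_{n+1}.$$
Maps without a subscript are taken at $\theta_p$. Since $\eta\le A\le\bar A\le1$, we have $(\eta+A^2)A\bar A\le R$.

*Step 1: residuals.* By (2.1), Taylor's formula and induction on $n$, each $B^q$ with $q\le p$ is an $O((A^q_n)^2)$-orbit of $\phi_q$ up to index $n+1$. In particular, it lies in $K$. Let $r=\phi(x)-x^+$. Then
$$r=O(\eta+A^2),\qquad\Delta^p_{n+1}=\mathsf D\phi(x)\Delta^p_n+r.$$
Lemma 1(a) and (2.2) give
$$\Delta^p_n=d^p_nv(x)+O(\eta+A^2),\qquad d^p_{n+1}-d^p_n=O(\eta+A^2). \tag{A.3}$$
These estimates also hold at $p-1$. Expanding the Newton step $p-1$ to second order therefore gives
$$r=\tfrac12(d^{p-1}_n)^2\,\mathsf D^2\phi(x)[v(x),v(x)]+O(\eta+A^3). \tag{A.4}$$

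*Step 2: an exact phase identity.* Let $P(x,y)=\Psi(x)+\mathsf D\Psi(x)(y-x)$, and put
$$a^p_n=P(x,b^p_n)=\Psi(x)+d^p_n.$$
Since $\mathsf D\Psi(\phi(x))\mathsf D\phi(x)=\mathsf D\Psi(x)$, iteration (2.1) implies $P(\phi(x),b^p_{n+1})=a^p_n+\alpha_p$. The derivative of $P$ in its first argument is $\mathsf D^2\Psi(x)[\,\cdot\,,y-x]$. Integrating from $x^+$ to $\phi(x)$, we obtain
$$a^p_{n+1}=a^p_n+\alpha_p-F^p_n,\qquad F^p_n=\int_0^1\mathsf D^2\Psi(x^++sr)[r,\Delta^p_{n+1}-sr]\,ds .$$
Consequently,
$$a^p_n=\Psi_p(z_0)+n\alpha_p-\sum_{j<n}F^p_j\pmod{2\pi}. \tag{A.5}$$
By Step 1, $\Delta^p_{n+1}-sr=d^p_nv(\phi(x))+O(\eta+A^2)$. Together with (A.4), this yields
$$F^p_n=k_p(x)(d^{p-1}_n)^2d^p_n+O(R). \tag{A.6}$$

*Step 3: averaging.* Choose $m$ so that the average in (A.2) is within $\varepsilon/2$ of $\kappa$. Define, at $\theta_*$,
$$G=\frac1m\sum_{j<m}(m-1-j)\,k\circ\phi^{jh}.$$
At $\theta_*$, the function $k+G\circ\phi-G$ equals that average. For small $\rho$, the number
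$$\kappa^p_n=k_p(x)+G(\phi_p(x))-G(x)$$
is therefore within $\varepsilon$ of $\kappa$. Define
$$e^p_n=\sum_{j<n}F^p_j+G(b^{p-1}_n)(d^{p-1}_n)^2d^p_n .$$
The claims about vanishing and periodicity follow from this definition. By (A.3), the product $(d^{p-1}_n)^2d^p_n$ changes by $O(R)$ in one step. Also $G(x^+)=G(\phi(x))+O(\eta+A^2)$. Thus (A.6) gives
$$e^p_{n+1}-e^p_n=\kappa^p_n(d^{p-1}_n)^2d^p_n+O(R). \tag{A.7}$$

*Step 4: closing the equations.* Taylor's formula gives $a^{p-1}_n=\Psi_p(x)+O(\eta+A^2)$, so $a^p_n-a^{p-1}_n=d^p_n+O(\eta+A^2)$. Comparing with (A.5) and (3.1), we get
$$\delta^p_n=d^p_n+O(\eta+A^2) \tag{A.8}$$
modulo $2\pi$. The difference $\delta^p_n-d^p_n$ vanishes at $n=0$ and has small increments, by (A.3) and (A.7). Hence (A.8) holds in $\mathbb R$. Substituting it, at $p$ and $p-1$, into (A.7) and (A.3) proves (3.2) and (3.3).

Next, $a^p_n=\Psi_p(b^p_n)+O(\bar A^2)$. By (A.5),
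$$\Psi_p(z^p_n)-\Psi_p(b^p_n)=e^p_n+O(\bar A^2).$$
Lemma 1(b) now gives (3.4).

It remains to replace $A$ by $M$. For small $A_*$, (A.3) and (A.8) imply $A^p_n\asymp M^p_n$ whenever $A^p_n\le A_*$. Step 1 gives $A^p_{n+1}=O(A^p_n)$, and $A^p_0=M^p_0=\eta$. If $M_*$ is a small enough multiple of $A_*$, induction on $n$ shows that $M^p_n\le M_*$ implies $A^p_n\le A_*$. ∎

### A.3 Proof of Theorem 1

We use the integral
$$\int_0^\infty\frac{dx}{a+bx^3}=\frac{2\pi}{3\sqrt3}(a^2b)^{-1/3}=\Big(\frac{2\Lambda_*}{a^2b}\Big)^{1/3}. \tag{A.9}$$
In each part, we first choose $\varepsilon$ small, then $\rho$ and $M_*$ small, and finally $N$ large. Write $M_n=\sup_pM^p_n$.

*(i)* While $M_n\le M_*$, equations (3.1) and (3.2) give
$$M_{n+1}\le M_n+(\beta+2\varepsilon)\eta+(2|\kappa|+3\varepsilon)M_n^3 .$$
Euler's method underestimates the solution of a scalar equation with a positive increasing right-hand side. Hence $M_n\le\eta N\,y(n/N)$, where
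$$y'=\beta+2\varepsilon+(2|\kappa|+3\varepsilon)c^2y^3,\qquad y(0)=1/N.$$
By (A.9) and the hypothesis, the solution starting from zero blows up strictly after time $1$. So $y(1)$ is bounded for large $N$.

It follows that $M_n=O(\eta N)$, and the condition $M_n\le M_*$ persists up to $n=N$. Summing (3.2) gives $e^p_n=O(\eta^3N^4+\eta^2N^2)$. Now (3.4) proves (3.5).

*(ii)* Let $\eta=cN^{-3/2}$, and take the two-sided path $\theta_p=\theta_*+\frac12(-1)^p\eta u$. The $e^p_n$ have period two in $p$, so (3.1) gives $\delta^p_n=(-1)^px_n$ for a single sequence $x_n$. For even $p$, while $M_n\le M_*$,
$$x_{n+1}-x_n=\beta\eta-(\kappa^p_n+\kappa^{p-1}_n)x_n^3+O(\eta M_n+M_n^4).$$
By induction, $x_n$ increases from zero, $M_n=\eta+x_n$, and
$$x_{n+1}\ge x_n+H(x_n),\qquad H(x)=(\beta-\varepsilon)\eta+(2|\kappa|-3\varepsilon)x^3 .$$
Since $H'=O(M_*^2)$ on $[0,2M_*]$,
$$\int_{x_n}^{x_{n+1}}\frac{dx}{H(x)}\ge\frac{H(x_n)}{H(x_n+H(x_n))}\ge1-\varepsilon .$$
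If $M_n\le M_*$ for all $n<N$, then $(1-\varepsilon)N\le\int_0^\infty dx/H$. For small $\varepsilon$, this contradicts (A.9) and the hypothesis.

There is therefore an $n<N$ with $M_n\le M_*<M_{n+1}$. One step changes $x_n$ by $O(\eta+M_*^3)$, so $x_n\ge M_*/2$. By (3.3), $|b^p_n-b^{p-1}_n|\ge3c_0$ for a constant $c_0>0$. By (A.1), one of these two points has error at least $c_0$.

By finite memory, the one-sided alternating path produces the same points for $p>N$. It lies in any prescribed ball once $N$ is large.

*(iii)* Since $\delta^0_n=0$ and $M^0_n=\eta$, equations (3.1) and (3.2) at $p=1$ give, uniformly in $n\le N$,
$$\delta^1_n=(1+o(1))\beta\eta n,\qquad e^1_n=O(\eta^2N^2). \tag{A.10}$$
This uses only $\eta N\to0$. By (3.4), the error at $p=1$ is $O(\eta^2N^2)=O(N^{-1}\log N)$.

Now let $p=2$ and $x_n=\delta^p_n$. While $M^p_n\le M_*$,
$$x_{n+1}-x_n=(1+o(1))\beta\eta-\kappa^p_n(\delta^1_n)^2x_n+O\big((\eta+\eta^3n^3)M^p_n\big).$$
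If $x$ is increasing up to index $n$, then $M^p_n\le x_n+O(\eta N)$. Because $\eta^3N^4\to0$, the remainder is then $O(M_*\eta)+o(\eta)+o(\eta^2n^2x_n)$. By induction, $x$ is increasing and
$$x_{n+1}\ge\big(1+\tfrac45|\kappa|\beta^2\eta^2n^2\big)x_n+\tfrac12\beta\eta .$$

Suppose this holds for all $n<N$. At $n=\lceil N/10\rceil$ we have $x_n\ge\beta\eta N/20$. The product of the remaining factors is
$$\exp\big((1+o(1))\cdot\tfrac45\cdot\tfrac23\cdot0.999\log N\big)\ge N^{0.53}.$$
Since $\eta N\ge N^{-1/2}$ for large $N$, this forces $x_N\to\infty$, a contradiction.

Thus $M^p_n$ crosses $M_*$ before $n=N$. As in (ii), $|b^p_n-b^{p-1}_n|$ is bounded below at the last index before the crossing. The error at step $1$ tends to zero, so (A.1) proves the claim. ∎

### A.4 Proof of Theorem 2

We bound the cumulative flux by a maximum principle on pairs of adjacent sites.

**Lemma 2.** *Let $\sigma,L>0$. Suppose that $m^p_0=0$, that $J^p_n=0$ for $p\le0$, and that for all $p\in\mathbb Z$ and $n<n_1$,*
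$$m^p_{n+1}=m^p_n+\sigma+J^{p-1}_n-J^p_n,\qquad0\le J^p_n\le\min\{\tfrac12m^p_n,\ L(m^p_n+m^{p-1}_n)^3\}. \tag{A.11}$$
*Then, for $n\le n_1$,*
$$E^p_n:=\sum_{j<n}J^p_j\le64L\sigma^3n^4,\qquad m^p_n\le\sigma n+64L\sigma^3n^4 .$$

*Proof.* We have $m^p_n=\sigma n+E^{p-1}_n-E^p_n$, so the second bound follows from the first. Suppose the first holds at $n$ for every $p$ and fails at $n+1$. Take the least $p$ at which it fails. Then $E^p_{n+1}>E^{p-2}_{n+1}$, so
$$m^p_{n+1}+m^{p-1}_{n+1}=2\sigma(n+1)+E^{p-2}_{n+1}-E^p_{n+1}\le2\sigma(n+1).$$
Since $m^q_{n+1}\ge m^q_n/2$ for every $q$, we get $m^p_n+m^{p-1}_n\le4\sigma(n+1)$. Hence
$$E^p_{n+1}\le64L\sigma^3\big(n^4+(n+1)^3\big)\le64L\sigma^3(n+1)^4,$$
a contradiction. ∎

Apply Proposition 1 with $\varepsilon=\kappa/2$. We show by induction that $M_n^4\le\eta$ for $n\le N$. For small $c$, this holds at $n=0$ and implies $M_n\le M_*$.

Assume it holds at $n$, and put $J^p_j=\kappa^p_j(\delta^{p-1}_j)^2|\delta^p_j|$. For $j\le n$,
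$$\delta^p_{j+1}=\big(1-\kappa^p_j(\delta^{p-1}_j)^2\big)\delta^p_j+\kappa^{p-1}_j(\delta^{p-2}_j)^2\delta^{p-1}_j+O(\eta).$$
The first coefficient lies in $[\frac12,1]$. Thus, with $\sigma$ a fixed multiple of $\eta$,
$$|\delta^p_{j+1}|\le|\delta^p_j|+\sigma+J^{p-1}_j-J^p_j.$$
Define $m$ by the recursion in (A.11). Then $|\delta^p_j|\le m^p_j$, and Lemma 2 applies with $L=2\kappa$. It gives
$$M_{n+1}=O(\eta N+\eta^3N^4),\qquad M_{n+1}^4\le C\eta\,(\eta^3N^4+\eta^{11}N^{16})\le C(c^3+c^{11})\eta .$$
For small $c$, the induction closes.

Finally, (3.2) gives $|e^p_n|\le E^p_n+O(N\eta M_N+NM_N^4)$. This is $O(\eta^2N^2+\eta^3N^4)$, because $\eta N\le1$ and $\eta^9N^{13}\le1$. Estimate (3.4) completes the proof. ∎

### A.5 Proof of Proposition 2

**Lemma 3.** *Let $x_0,\dots,x_N$ be an $\epsilon$-orbit with $\epsilon=O(1/N)$ and $N$ large. Put $r_n=\phi(x_n)-x_{n+1}$. Let $S_n$ solve (3.6) along this orbit, and set $t_n=\mathsf D\Psi(x_n)S_n+\partial_\theta\Psi(x_n)u$. Then $t_n=O(N)$, $S_n=t_nv(x_n)+O(1)$, and*
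$$t_{n+1}-t_n=\nabla\alpha\cdot u-t_n\,\mathsf D^2\Psi(\phi(x_n))[r_n,v(\phi(x_n))]+O(\epsilon).$$

*Proof.* Differentiating $\Psi\circ\phi=\Psi+\alpha$ in the direction $(S_n,u)$ gives
$$\mathsf D\Psi(\phi(x_n))S_{n+1}+\partial_\theta\Psi(\phi(x_n))u=t_n+\nabla\alpha\cdot u .$$
Moving the base point to $x_{n+1}$ yields
$$t_{n+1}-t_n=\nabla\alpha\cdot u-\mathsf D^2\Psi(\phi(x_n))[r_n,S_{n+1}]+O(\epsilon+\epsilon^2|S_{n+1}|).$$
By Lemma 1(a), $S_n-t_nv(x_n)=O(1+\epsilon\max_{j<n}|S_j|)$. Hence $\max_{j\le n+1}|S_j|=O(1+\max_{j\le n}|t_j|)$, and Grönwall's inequality gives $t_n=O(N)$. It follows that $S_n=t_nv(x_n)+O(1)$. By (2.2), $S_{n+1}=t_nv(\phi(x_n))+O(1)$. Substituting this proves the lemma. ∎

Taking $\epsilon=0$ gives
$$S^*_n=n(\nabla\alpha(\theta_p)\cdot u)\,v_p(z^p_n)+O(1). \tag{A.12}$$

In the setting of Proposition 2, (A.10) and (3.4) give the trajectory error $O(1/N)$. Let $x_n=b^1_n$. By (2.1), (3.3) and (A.10), its residual for $\phi_1$ is
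$$r_n=\tfrac12(\beta\eta n)^2\,\mathsf D^2\phi(x_n)[v(x_n),v(x_n)]+o(1/N).$$
Lemma 3 then gives, uniformly in $n$,
$$t_{n+1}-t_n=\beta-k(x_n)\beta^2c^2(n/N)^2\,t_n/N+o(1).$$

The piecewise linear functions on $[0,1]$ with values $t_n/N$ at $n/N$ are uniformly Lipschitz. Sum the last relation over blocks of a fixed length $m$, let $N\to\infty$, and then let $m\to\infty$. By (A.2), every uniform subsequential limit solves
$$y'=\beta-\kappa\beta^2c^2s^2y,\qquad y(0)=0.$$
Therefore
$$t_N/N\to\beta\int_0^1\exp\big(-\tfrac13\kappa\beta^2c^2(1-s^3)\big)\,ds.$$
Comparing $S_N=t_Nv(x_N)+O(1)$ with (A.12) completes the proof. ∎

### A.6 Proof of Theorem 3

Assume inductively that $B^{p-1}$ is an $\eta$-orbit of $\phi_{p-1}$, as $B^0$ is. It is then an $O(\eta)$-orbit of $\phi_p$. Since $w_n=\Pi(b_n)w_n$, Lemma 1(a) gives $w_n=O(\eta)$. By (3.7), $s_n=\tau_{n+1}-\tau_n=O(\eta)$, so $|\tau_n|\le Ca$.

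Taylor's formula and (3.7) give
$$\phi_p(b_n+w_n)=b_{n+1}+w_{n+1}+s_nf_p(b_{n+1})+O(\eta^2)=\phi_p^{s_n}(b_{n+1}+w_{n+1})+O(\eta^2).$$
Apply $\phi_p^{\tau_n}$ to both sides. This map commutes with $\phi_p$ and has Lipschitz constant at most $e^{C'a}$. We obtain
$$|\phi_p(b^p_n)-b^p_{n+1}|\le C_a\eta^2 .$$
For large $N$ this is at most $\eta$, which closes the induction.

By (2.2), the phase error of $B^p$ is $O(C_aN\eta^2)$. Lemma 1(b) gives the stated trajectory bound. Lemma 3, with $\epsilon=C_a\eta^2$, gives
$$t_n=n\nabla\alpha(\theta_p)\cdot u+O(1+C_aN^2\eta^2).$$
The sensitivity bound follows from (A.12) and the trajectory bound. ∎

### A.7 Proof of Theorem 4

With $\mu=e^{-h}$, the interval map is $\phi_\theta(z)=e^{ih\theta}(\mu z+(1-\mu)z/|z|)$. Express $b^p_n$ in the frame of $b^{p-1}_n$ by setting
$$w^p_n=\frac{b^p_n\,\overline{b^{p-1}_n}}{|b^{p-1}_n|},\qquad\hat w^p_n=\mu w^p_n+(1-\mu)\Big(1+i\,\frac{\operatorname{Im}w^p_n}{|b^{p-1}_n|}\Big),\qquad F^p_n=\arg w^p_n-\arg\hat w^p_n .$$
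Iteration (2.1) reads $b^p_{n+1}=e^{ih\theta_p}\hat w^p_n\,b^{p-1}_n/|b^{p-1}_n|$. Hence, exactly,
$$\arg b^p_n\equiv nh\theta_p-\sum_{j<n}F^p_j\pmod{2\pi},\qquad w^p_{n+1}=\exp\big(ih(\theta_p-\theta_{p-1})+iF^{p-1}_n\big)\,\hat w^p_n . \tag{A.13}$$

**Upper bound** Define $m^p_n$ by the recursion in (A.11), with $J=|F|$ and $\sigma=h\eta$. Let
$$V(w)=|\arg w|+(\operatorname{Re}w-1)_+ .$$
For a small constant $m_*$ depending on $h$, we prove by induction on $n$ that, for all $p$,
$$V(w^p_n)\le m^p_n\le m_*,\qquad1\le|b^p_n|\le1+2(m^p_n)^2 . \tag{A.14}$$
This holds at $n=0$. Assume it holds up to $n$. Write
$$w=w^p_n=X+iY,\qquad\vartheta=\arg w,\qquad R=|b^{p-1}_n|,\qquad m=m^p_n,\qquad m'=m^{p-1}_n.$$

*Flux.* We have $|X-1|\le2m^2$ and
$$\tan\arg\hat w=\tan\vartheta\cdot\frac{X(\mu+(1-\mu)/R)}{\mu X+1-\mu}=\tan\vartheta\,\big(1+O(m^2+m'^2)\big).$$
Thus $|F^p_n|\le Cm(m^2+m'^2)$, and likewise at earlier indices. Lemma 2 applies and gives $m^p_{n+1}\le m_*$ for small $c$. We also have $m^p_{n+1}\ge(1-2Cm_*^2)m$.

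*Radius.* Since $Y^2\le2m^2$ and $\mu<1$, for small $m_*$ we get
$$|b^p_{n+1}|=|\hat w|\le\mu|w|+(1-\mu)(1+Y^2/2)\le1+(1+\mu)m^2\le1+2(m^p_{n+1})^2 .$$
Projecting $\hat w$ on the direction of $w$ gives
$$|\hat w|\ge\mu|w|+(1-\mu)\big(\cos\vartheta+(|w|/R)\sin^2\vartheta\big)\ge1, \tag{A.15}$$
because $|w|/R\ge3/4$ and $\vartheta$ is small.

*The function $V$.* We claim that $V(\hat w)+|F^p_n|\le V(w)$. Move from $w$ to $\hat w$ first horizontally and then vertically. It suffices that each move lowers $V$ by at least the absolute change of the argument.

- If $X\le1$, the horizontal move raises $X$ to at most $1$. It lowers $V$ by exactly the change of the argument.
- If $X>1$, the horizontal move lowers $X$ by some $t$, keeping it above $1$. The argument changes by at most $t/2$, since $|Y|/(X^2+Y^2)\le1/2$. So $V$ falls by at least $t/2$.
- The vertical move does not increase $|Y|$, since $R\ge1$. It lowers $V$ by exactly the change of the argument.

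This proves the claim. On circles about zero of radius at most $2$, the function $V$ is $1$-Lipschitz in the angle, because its derivative with respect to $|\vartheta|$ is $1$ or $1-|Y|$. By (A.13),
$$V(w^p_{n+1})\le V(w)-|F^p_n|+|F^{p-1}_n|+h\eta\le m^p_{n+1}.$$
This proves (A.14). Together with (A.13) and Lemma 2, it gives
$$|b^p_n-z^p_n|\le E^p_n+2(m^p_n)^2=O(\eta^3N^4+\eta^2N^2).$$

**Lower bound** The argument above did not use the restriction to a ball. By finite memory, its bounds on $|b^p_n|$ and $\arg w^p_n$ therefore apply to the two-sided path $\theta_p=\theta_*+p\eta$.

On this path, (A.13) shows inductively that $w^p_n$ and $F^p_n=F_n$ do not depend on $p$. The two flux contributions to $\arg w^p_{n+1}$ then cancel, so $\vartheta_n=\arg w^p_n=nh\eta$. Also $R=|w|$, which gives
$$\sin F_n=\frac{(1-\mu)\sin\vartheta_n\,(1-\cos\vartheta_n)}{|\hat w^p_n|}\asymp(n\eta)^3 .$$
The phase error at $n=N$ is thus of order $\eta^3N^4$, and it is less than $\pi$ for small $c$. By (A.15), $|b^p_N|-1\gtrsim\vartheta_{N-1}^2\asymp\eta^2N^2$.

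By finite memory, the one-sided path $\theta_p=\theta_*+\min(p,N)\eta$ has the same error at $p=N$. It stays in the ball if $c\le\rho$. This proves the two-sided estimate. The last assertion of the theorem follows because $\mathcal E_\rho$ is nondecreasing in $\eta$. ∎
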